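# A Short Proof and a Correction for the (1, λ) CoEA with Averaged Fitness on Bilinear

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hevia Fajardo and Lehre (GECCO 2023) stated a dichotomy for the $(1,\lambda)$ co-evolutionary algorithm on BILINEAR over the integers. Their main theorem asserts that, with averaged payoffs and geometric mutation, a run started at distance $d$ from the optimum needs $e^{\Omega(d)}$ generations with probability $1-e^{-\Omega(d)}$. We show that this probability bound is false, and we give a short proof of a corrected theorem.

Let the mutation parameter be constant, and let $\lambda\ge2$ be even and at most polynomial in $d$. With probability $1-d^{-\Omega(\log^2\lambda)}$ the optimum is never sampled. However, it is sampled within $d^3$ generations with probability at least $\exp(-(\log d)^{O(1)})$. For fixed $\lambda$ the success probability is $d^{-\gamma+o(1)}$, with an explicit $\gamma$. A single computation gives both bounds.

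The other half of the dichotomy concerns worst-case payoffs and deterministic mutation. We prove it at full strength from an update rule with three cases.

## KEYWORDS

Runtime analysis, competitive coevolution, potential functions

## 1 INTRODUCTION

A competitive co-evolutionary algorithm (CoEA) judges a solution by letting it play against an evolving population of opponents. The payoffs are usually combined into one fitness value, for instance their average or their minimum. Since the opponents keep changing, the populations may cycle without making progress [9], and the way payoffs are combined can decide whether they do.

Runtime analysis of co-evolution goes back to Jansen and Wiegand [6] in the cooperative setting and to Lehre [8] in the competitive one. The BILINEAR game has since been used to study the loss of an optimum already found [5] and the value of diverse opponents [4].

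We revisit the comparison of the average and the worst payoff by Hevia Fajardo and Lehre [3]. Let $T$ be the first generation in which the $(1,\lambda)$ CoEA samples the optimum, $d$ the initial Manhattan distance, and $p$ the parameter of geometric mutation. Their main theorem makes the following claim about averaging.

> **Claim** ([3, Theorem 5.1]). If $\lambda\le d^{a-2}$ for a constant $a>2$ and $(1-e^{-1/(1-p)})\log_{1/(1-p)}(\lambda/2)\ge2$, then $T\ge e^{\Omega(d)}$ with probability $1-e^{-\Omega(d)}$.

**The claim is false, so it cannot be proved at its stated strength.** For constant $p$ it fails for every permitted $\lambda$ (Corollary 5.2). Its proof relies on [3, Lemma 4.6], which gives a tail bound independent of $\tau$ for a sum of $\tau$ independent, identically distributed, non-constant variables. The central limit theorem excludes such a bound. Our remarks concern the conference paper. We recall that a journal version exists, but could not consult it, and it may state the result differently.

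After short preparations in Sections 3 and 4, we prove a replacement in Section 5. It strengthens exponential time to $T=\infty$ and drops the second hypothesis. Its probability bound is necessarily weaker, and for fixed $p$ and $\lambda$ its exponent is optimal. In Section 6 we prove the positive result [3, Theorem 6.1] in full, without the ten-case selection lemma used there.

The underlying picture is due to [3]: the parents revolve around the optimum, and under averaging their distance is a fair walk inside a quadrant and tends to grow at the axes. Our simplification is to observe the run at the diagonals. The expected effect of crossing an axis is then a single renewal sum, from which the sampling noise cancels by symmetry. This removes the case analysis of the crossing generation, the conditioning of step sizes on population sums, and both drift theorems used in [3].

The remaining ideas are classical. Negative powers as potential functions belong to Lamperti's method [7]. Bosi, Hu and Peres [1] apply a potential function to the successive half-turns of a different revolving walk. The renewal expansion goes back to Feller [2], and we prove the version we need, which is uniform in $\lambda$. Section 6 is a fitness-level argument [11].

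## 2 PRELIMINARIES

### 2.1 The (1, λ) CoEA

In generation $t=1,2,\dots$ the parents $x_t,y_t\in\mathbb Z$ produce populations $P_t,Q_t$ of $\lambda$ offspring each. When $u\in P_t$ meets $v\in Q_t$, they receive $g(u,v)$ and $-g(u,v)$ respectively. The fitness of an offspring is either the average ($f^{\rm avg}$) or the minimum ($f^{\rm wrs}$) of its $\lambda$ payoffs. In each population a fittest offspring becomes the next parent, with ties broken uniformly at random.

As in [3], there are two mutation operators.

- **Geometric mutation.** Here $\lambda=2m$, $0<p<1$ and $q=1-p$. For each parent, draw $\lambda$ independent *mutation values*, each equal to $j\ge0$ with probability $pq^j$. Adding each of the first $m$ values to the parent gives $m$ offspring. Subtracting each of the others gives the rest.
- **Deterministic mutation of radius $r\in\mathbb N$.** The offspring are the $2r+1$ integers within distance $r$ of the parent.

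(Algorithm 2 of [3] prints $\arg\min$ for the second player, whose fitness already contains the minus sign. We read it as $\arg\max$, as in Algorithm 1 there.)

### 2.2 Bilinear

For integers $\alpha,\beta$ the payoff is
$$g(x,y)=xy-\alpha x-\beta y=(x-\beta)(y-\alpha)-\alpha\beta,$$
with optimum $(\beta,\alpha)$. After translating and dropping the constant, we may assume $g(x,y)=xy$. The *distance* of $(x,y)$ is $|x|+|y|$, and
$$d=|x_1|+|y_1|,\qquad T=\inf\{t:(0,0)\in P_t\times Q_t\}.$$

The rotation $(x,y)\mapsto(-y,x)$ exchanges the roles of the players, and both mutation operators are symmetric. It therefore preserves the transition probabilities, the distance and $T$, so we may rotate the parents at any time.

### 2.3 Notation

We write $\mathbb E[X;G]$ for $\mathbb E[X\mathbf 1_G]$. The parameter $p$ is constant. Implied constants may depend on $p$ and on the constants $\varepsilon$ and $a$ below, but never on $\lambda$ or the distance.

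We use Bernstein's inequality [10, Theorem 2.8.1] in the following form. If $X_1,\dots,X_t$ are independent and centred, with $\Pr[|X_i|>u]=O(q^u)$ uniformly in $i$ and $u\ge0$, then
$$\Pr[|X_1+\dots+X_t|\ge u]\le2\exp\big(-\Omega(\min\{u^2/t,\,u\})\big).\tag{1}$$

## 3 ANALYSIS OF THE FITNESS MEASURES

Both fitness measures have a closed form.

**Lemma 3.1.** *Let the parents be $(x,y)$, and let $u\in P_t$ and $v\in Q_t$.*

1. *Under $f^{\rm avg}$ their fitness values are $u\bar y$ and $-v\bar x$, where $\bar x,\bar y$ are the means of $P_t,Q_t$.*
2. *Under $f^{\rm wrs}$ with deterministic mutation they are $uy-r|u|$ and $-vx-r|v|$.*

*Proof.* Each payoff is linear in the opponent. Its average is its value at the mean, and its minimum over an interval is attained at an endpoint. ∎

Thus, under averaging, the first player takes its largest offspring if $\bar y>0$, its smallest if $\bar y<0$, and a uniformly random one if $\bar y=0$. The second player takes its smallest offspring if $\bar x>0$.

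## 4 ANALYSIS OF GEOMETRIC MUTATION

The step to an extreme offspring is distributed as the maximum $W$ of $m$ mutation values. Put
$$\mu=\mathbb E[W],\qquad \sigma^2=\operatorname{Var}[W],\qquad \gamma=\mu^2/\sigma^2,\qquad k=\lceil\log_{1/q}\lambda\rceil=\Theta(\log\lambda).$$

**Lemma 4.1.** *We have $\Pr[|W-k|>j]=O(q^j)$ for $j\ge0$, and $W$ takes each of the values $k$ and $k+1$ with probability $\Omega(1)$. Consequently $\mu=\Theta(k)$, $|\mu-k|=O(1)$, $\sigma^2=\Theta(1)$, $\mathbb E[W^4]=O(k^4)$ and $\gamma=\Theta(k^2)$.*

*Proof.* The choice of $k$ gives $q/2<mq^k\le1/2$. For integers $j\ge0$ we get $\Pr[W>k+j]\le mq^{k+j}\le q^j$ and, if $j\le k$,
$$\Pr[W<k-j]=(1-q^{k-j})^m\le\frac1{mq^{k-j}}\le2q^{j-1}.$$
For $j\in\{k,k+1\}$ we have $\Pr[W=j]\ge mpq^j(1-q^j)^{m-1}\ge pq^2/4$. ∎

Next we count how many such steps fit into a given length. Let $S_t$ be the sum of $t$ independent copies of $W$, and let $U(z)=\sum_{t\ge0}\Pr[S_t\le z]$.

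**Lemma 4.2.** *For integers $z\ge2$,*
$$\mu U(z)=z+\frac12+\frac{\mathbb E[W^2]}{2\mu}+O(k^{11}/z).$$

*Proof.* The function
$$H(s)=\sum_{j\ge0}\Pr[W>j]s^j=\frac{1-\mathbb E[s^W]}{1-s}$$
is analytic for $|s|<1/q$, with $H(1)=\mu$ and $H'(1)=(\mathbb E[W^2]-\mu)/2$.

Let $|s|\le1$. For $i\le3$ we have $|H^{(i)}(s)|\le\mathbb E[W^{i+1}]=O(k^{i+1})$. In particular, $|H(s)|\ge\mu/2$ unless $|1-s|=\Omega(1/k)$. Lemma 4.1 and the identity $1-s=(1-s^{k+1})-s(1-s^k)$ also give
$$|1-s|\,|H(s)|\ge\mathbb E[1-\operatorname{Re}s^W]\ge\tfrac12\mathbb E\big[|1-s^W|^2\big]=\Omega(|1-s|^2).$$
Together these bounds show $|H|=\Omega(1/k)$ on the closed unit disc.

Hence $h=1/H=\sum_jh_js^j$ is analytic there, with $|h'''|=O(k^{10})$ by the quotient rule. Cauchy's estimate yields $|h_j|=O(k^{10}/j^3)$ for $j\ge3$. Since $\sum_zU(z)s^z=h(s)/(1-s)^2$,
$$U(z)=\sum_{j\le z}(z+1-j)h_j=(z+1)h(1)-h'(1)+O(k^{10}/z).$$
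Substitute $h(1)=1/\mu$ and $h'(1)=-H'(1)/\mu^2$. ∎

## 5 AVERAGING RARELY FINDS THE OPTIMUM

We now bound the success probability from both sides.

**Theorem 5.1.** *For all $p,\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Run the $(1,\lambda)$ CoEA on BILINEAR with $f^{\rm avg}$, geometric mutation and any even $\lambda\ge2$. If $d\ge R:=(2\log_2\lambda)^C$, then*
$$\Pr[T<\infty]\le2\,(2R/d)^{(1-\varepsilon)\gamma}\qquad\text{and}\qquad\Pr[T\le d^3]\ge e^{-O(R)}\,d^{-(1+\varepsilon)\gamma}.$$

**Corollary 5.2.** *In this setting, let $\lambda\le d^{a-2}$ for a constant $a>2$, and let $d\to\infty$.*

1. *With probability $1-d^{-\Omega(\log^2\lambda)}$ we have $T=\infty$.*
2. *We have $\Pr[T\le d^3]\ge\exp(-(\log d)^{O(1)})$.*
3. *If $\lambda$ is fixed, both $\Pr[T<\infty]$ and $\Pr[T\le d^3]$ are $d^{-\gamma+o(1)}$.*

*Proof.* For the first two parts take $\varepsilon=1/2$, and use $R=(\log d)^{O(1)}$ and $\gamma=\Theta(\log^2\lambda)$. In the third part $R$ is constant for each $\varepsilon$, and $\varepsilon$ is arbitrary. ∎

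The claim of [3] would imply $\Pr[T\le d^3]\le e^{-\Omega(d)}$, contradicting the second part. A concrete counterexample is $p=1/2$ and $\lambda=32$.

To prove the theorem, we compute the first two moments of the change in distance $M$ over a quarter-turn. They show that $M^{-\theta}$ decreases in expectation when $0<\theta<\gamma$ and increases when $\theta>\gamma$.

We take $C\ge100$ sufficiently large. Then $M\ge R$ implies that $k=O(M^{1/100})$ and that $M$ exceeds any constant we need. No implied constant in the proof depends on $C$.

**Definition 5.3 (Phases).** A pair $(x,y)$ at distance $M$ is *admissible* if $x\ge M/3$ and $y\ge-M/2$. It is *balanced* if both coordinates are within $M^{3/4}$ of $M/2$. A *phase* started from an admissible pair consists of the next
$$n=\lfloor(y+M/2)/\mu\rfloor$$
generations. We write $\Delta$ for the change in distance over the phase.

Every pair can be rotated so that $x\ge|y|$, which makes it admissible. Balanced pairs with $M\ge R$ are also admissible. We first describe a typical phase.

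**Lemma 5.4.** *For a phase started at distance $M\ge R$ there is an event $G$, determined by that phase, with*
$$\Pr[G^c]\le e^{-\Omega(M^{1/16})}\le M^{-2\gamma-2}.$$
*On $G$ the optimum is not sampled, $\Delta=O(M^{9/16})$, and the final pair is balanced after one rotation.*

*Proof.* Count time from $0$ within the phase, and put $\ell=\lceil M^{1/16}\rceil$. Consider an *auxiliary run* with the same random choices, in which the second player always takes its smallest offspring. In this run $y_t=y-S_t$, where $S_t=W_0+\dots+W_{t-1}$ and the $W_i$ are independent copies of $W$.

Let $e_t=1$ if $y_t>0$, and $e_t=-1$ otherwise. Let $Z_t$ be the largest of the $m$ mutation values applied to $x_t$ in direction $e_t$. Given the past, $Z_t$ and $W_t$ are independent copies of $W$, so their difference is symmetric. Hence
$$N_t=\sum_{i<t}e_i(Z_i-W_i)$$
has independent, identically distributed, centred increments of variance $2\sigma^2$.

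Let $G$ be the event that during the phase

- (a) all mutation values are at most $\ell$,
- (b) no $\ell$ consecutive $W_t$ are all zero, and
- (c) $|S_t-t\mu|\le\ell\sqrt M$ and $|N_t|\le\ell\sqrt M$ for all $t\le n$.

We have $n=O(M)$ and $\lambda\le q^{-k}$. Union bounds and (1) give
$$\Pr[G^c]\le2nq^{\ell-k}+np^\ell+4ne^{-\Omega(\ell^2)}=e^{-\Omega(\ell)}.$$
This is at most $M^{-2\gamma-2}$, because $\gamma=O(M^{1/50})$.

Assume $G$. If $|y_t|>\ell$, all members of $Q_t$ have sign $e_t$. Then $x_{t+1}=x_t+e_tZ_t$ and $|y_{t+1}|=|y_t|-e_tW_t$, so $x_t+|y_t|$ and $N_t$ have the same increment. By (b) there are only $O(\ell^2)$ other generations, and by (a) the two increments differ by at most $3\ell$ in each of them. Thus
$$x_t+|y_t|=M+N_t+O(\ell^3)\qquad(t\le n).\tag{2}$$

The sequence $y_t$ is non-increasing. It starts at $y\le2M/3$ and, by (c), ends at $-M/2+O(M^{9/16})$. So $|y_t|\le2M/3$ throughout, and (2) gives $x_t\ge M/3-O(M^{9/16})>\ell$.

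All members of $P_t$ are therefore positive. By Lemma 3.1 and induction, the real run equals the auxiliary run, and it does not sample the optimum. Finally, (2) shows that $x_n$, like $-y_n$, is $M/2+O(M^{9/16})$. Hence $\Delta=O(M^{9/16})$ and $(-y_n,x_n)$ is balanced. ∎

The central step is the following computation.

**Lemma 5.5.** *If the phase starts from a balanced pair at distance $M\ge R$, then*
$$\mathbb E[\Delta;G]=\frac{\mu^2+\sigma^2}{\mu}+O(M^{-1/4}),\qquad \mathbb E[\Delta^2;G]=\frac{2\sigma^2M}{\mu}+O(M^{3/4}).$$

*Proof.* Work in the auxiliary run and put $D=x_n-y_n-M$. On $G$ we have $\Delta=D=N_n+O(\ell^3)$. The second moments of $D$ and $N_n^2$ are polynomially bounded in $M$. By Cauchy–Schwarz, restricting either variable to $G$ therefore changes its expectation by at most $e^{-\Omega(\ell)}$.

By (c), $\mathbb E[\Delta^2;G]=2\sigma^2n+O(\ell^4\sqrt M)$. A balanced start has $n=M/\mu+O(M^{3/4})$, which proves the second formula.

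For the first formula, write the mean of $Q_t$ as $y_t+\eta_t$. The noise $\eta_t$ is symmetric and independent of $S_t$. Given the past and $Q_t$, the first player's step has mean $\mu\operatorname{sgn}(y_t+\eta_t)$, including in the case of a tie. Since $M=x+y$ and $\mathbb E[y_n]=y-n\mu$,
$$\mathbb E[D]+2y=\mu\sum_{t<n}\mathbb E[1+\operatorname{sgn}(y-S_t+\eta)]=\mu\sum_{t<n}\big(\Pr[S_t<y+\eta]+\Pr[S_t\le y+\eta]\big),$$
where $\eta$ is a copy of $\eta_0$ independent of all $S_t$.

We make two changes, each of which alters the right side by at most $e^{-\Omega(\ell)}$. First, replace $\eta$ by $0$ when $|\eta|>\ell$. This event has probability at most $\lambda q^\ell$, and $\eta$ stays symmetric. Second, extend the sum to all $t\ge0$. For $t\ge n$ we have $y+\ell\le2t\mu/3$, so the added terms are $e^{-\Omega(t)}$ by (1), and $n=\Omega(M/k)$.

By Lemma 4.2 the right side becomes
$$\mu\,\mathbb E\big[U(y+\lceil\eta\rceil-1)+U(y+\lfloor\eta\rfloor)\big]=2y+\mathbb E\big[\lceil\eta\rceil+\lfloor\eta\rfloor\big]+\frac{\mathbb E[W^2]}{\mu}+O(k^{11}/M).$$
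The function $\lceil\eta\rceil+\lfloor\eta\rfloor$ is odd, so its expectation vanishes. As $\mathbb E[W^2]=\mu^2+\sigma^2$, the first formula follows. ∎

The two moments determine the drift of the potential.

**Lemma 5.6.** *There is a constant $c>0$ such that, from every balanced pair at distance $M\ge R$,*
$$\mathbb E[(1+\Delta/M)^{-\theta};G]\ \begin{cases}\le1-c/M&\text{if }\theta=(1-\varepsilon)\gamma,\\ \ge1+c/M&\text{if }\theta=(1+\varepsilon)\gamma.\end{cases}$$

*Proof.* On $G$ we have $w:=\Delta/M=O(M^{-7/16})$, so $(\theta+3)|w|\le1$. Taylor's theorem gives
$$(1+w)^{-\theta}=1-\theta w+\tfrac12\theta(\theta+1)w^2+O(k^6|w|^3).$$
By Lemmas 5.4 and 5.5, up to an error $O(k^6M^{-5/4})$ the expectation is
$$1-\frac{\theta(\mu^2+\sigma^2)}{\mu M}+\frac{\theta(\theta+1)\sigma^2}{\mu M}=1+\frac{\sigma^2\theta(\theta-\gamma)}{\mu M}.$$
The last fraction has the sign of $\theta-\gamma$ and absolute value $\Theta(k^3/M)$, which dominates the error. ∎

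*Proof of Theorem 5.1.* Rotate the initial pair to make it admissible. Run phases $0,1,2,\dots$, rotating after each, and let $M_j$ be the distance at the start of phase $j$. A phase *fails* if its event $G$ does not occur. Stop observing when a phase fails or ends at distance below $R$. Until then, every phase after phase $0$ starts from a balanced pair. If we never stop, then $T=\infty$. If phase $0$ does not fail, then $d/2\le M_1\le2d$.

*Upper bound.* Let $\theta=(1-\varepsilon)\gamma$. Put $F_j=M_j^{-\theta}$ if we have not stopped by the start of phase $j$, and $F_j=R^{-\theta}$ otherwise. For $j\ge1$, before stopping, Lemmas 5.4 and 5.6 give
$$\mathbb E[F_{j+1}\mid\text{past}]\le M_j^{-\theta}(1-c/M_j)+M_j^{-2\gamma-2}\le F_j.$$
Hence, for all $j\ge1$,
$$\mathbb E[F_j]\le\mathbb E[F_1]\le(2/d)^\theta+d^{-2\gamma-2}\le2(2/d)^\theta.$$
By Markov's inequality, we have stopped by the start of phase $j$ with probability at most $2(2R/d)^\theta$. Let $j\to\infty$.

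*Lower bound.* Let $\theta=(1+\varepsilon)\gamma$. Condition on phase $0$ not failing, which has probability at least $1/2$. Let $J$ be the first $j\ge1$ such that phase $j-1$ failed, or $M_j\notin[R,4d]$, or $j>d^{3/2}$. For $1\le j\le J$, put $F_j=0$ after a failure, and otherwise
$$F_j=\Big(1+\frac c{4d}\Big)^{-(j-1)}M_j^{-\theta}.$$
By Lemma 5.6, $F_{\min\{j,J\}}$ is a submartingale with values in $[0,1]$.

Let $B$ be the event that no phase before $J$ failed and $M_J<R$. Since $J$ is bounded,
$$(2d)^{-\theta}\le\mathbb E[F_J]\le\Pr[B]+(4d)^{-\theta}+e^{-\Omega(\sqrt d)}.$$
As $\theta=\Omega(1)$ and $\theta=O(d^{1/50})$, this gives $\Pr[B]=\Omega((2d)^{-\theta})$.

On $B$ the parents reach a pair $(x,y)$ at distance below $R$ within $O(d^{5/2})$ generations. The next generation samples the optimum with probability at least $pq^{|x|}\cdot pq^{|y|}\ge p^2q^R$. Since $2^{-\theta}=e^{-O(R)}$, the bound follows. ∎

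## 6 THE WORST INTERACTION FINDS THE OPTIMUM EFFICIENTLY

The following is [3, Theorem 6.1], with a bound smaller by $1/r$.

**Theorem 6.1.** *Run the $(1,\lambda)$ CoEA on BILINEAR with $f^{\rm wrs}$ and deterministic mutation of radius $r\ge1$. If $d\le r$, then $T=1$. Otherwise*
$$\mathbb E[T]\le\frac{d^2-1}{r}-r.$$

*Proof.* The optimum is sampled exactly when $|x|,|y|\le r$, which settles the case $d\le r$. Any pair at distance $M>0$ can be rotated so that $x\ge0$ and $y>0$. Lemma 3.1 then leaves three cases.

1. If $y>r$, the next pair is $(x+r,y-r)$, still at distance $M$.
2. If $y\le r$ and $x\le r$, the optimum is sampled.
3. If $y\le r<x$, the second player moves to $y-r$, and each $u\in P_t$ has fitness $(y-r)u$. For $y<r$, the first player moves to $x-r$ and the distance drops by $2y$. For $y=r$, the new distance is uniform on $\{M-2r,\dots,M\}$.

A *round* starts with such a rotation and ends with the first generation of type 2 or 3. It lasts at most $j=\lceil M/r\rceil$ generations and never increases the distance. With probability at least $2r/(2r+1)$ it samples the optimum or decreases the distance.

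If $M\le r+1$, the third case is impossible, so at most two generations remain. If $M\ge r+2$, then $j\ge2$ and $M\ge(j-1)r+1$. The expected total length of the rounds started at distance $M$ is then at most
$$j\,\frac{2r+1}{2r}\le\frac{2(j-1)r+1}{r}\le\frac{2M-1}{r},$$
where the first inequality is equivalent to $(j-2)(r-\frac12)\ge0$. Therefore
$$\mathbb E[T]\le2+\sum_{M=r+2}^{d}\frac{2M-1}{r}=\frac{d^2-1}{r}-r.\qquad∎$$

## 7 CONCLUSIONS

The qualitative dichotomy of [3] is correct, but its exponential probability bound is not. Under averaging, a quarter-turn at a large distance $M$ gains $\Theta(\log\lambda)$ on average and fluctuates on the much larger scale $\sqrt{M/\log\lambda}$. For fixed $p$ and $\lambda$, this balance produces the success probability $d^{-\mu^2/\sigma^2+o(1)}$.

When $\lambda$ grows polynomially with $d$, our two bounds place the success probability between $\exp(-(\log d)^{O(1)})$ and $\exp(-\Omega(\log^3d))$. We leave open whether $\mu^2/\sigma^2$ remains the exact exponent in that range.
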